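# A Short Self-Contained Proof of the Deterministic Bound for Adaptive Fuzzy Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kumar, Stoll, and Stoll bounded the filtering errors of a family of $p$-norm fuzzy filters by the disturbances and the initial parameter error. Their theorem assumes $2\le p<\infty$, a continuous strictly increasing error nonlinearity that vanishes at zero, and an explicit limit on the learning rate. This note proves it under the same assumptions and with the same constants, using only Hölder's inequality and calculus in one variable. The argument consists of differentiating one scalar identity twice, splitting one integral, and summing. The norm estimate on which the theorem rests is proved rather than quoted. The ingredients are classical, and the contribution is a more economical proof.**

***Index Terms*—Adaptive filtering, error nonlinearity, $p$-norm algorithms, robustness, Sugeno fuzzy models.**

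## I. INTRODUCTION

An adaptive filter often has to work with disturbances for which no statistical description is available. A guarantee is then needed for every data sequence. We consider data of the form

$$
y_j=G_j^T\alpha^*+v_j,
$$

where $G_j\in\mathbb R^K$ is a known regressor, $\alpha^*$ is unknown, and $v_j$ is an arbitrary disturbance. The aim is to estimate $G_j^T\alpha^*$ online.

The worst-case bound for the LMS algorithm is due to Hassibi, Sayed, and Kailath [2]. The $p$-norm algorithms were introduced for classification in [3], adapted to regression in [4], and analyzed as filters in [5]. Kumar, Stoll, and Stoll [1, Th. 1] extended the filtering bound to fuzzy models with a general error nonlinearity. Two approaches to bounds of this type are in use.

1) The progress of the parameter vector is decomposed by identities between Bregman divergences [1], [5], [6]. In [1], this introduces the divergence between consecutive estimates, whose bound is quoted without proof.

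2) A potential of the transformed parameter vector is followed [3], [7]. In the general treatment [7], its growth is controlled through strong convexity of the squared $q$-norm and a duality theorem for conjugate functions.

For $p$-norm algorithms, both approaches depend on the smoothness of the squared $p$-norm with constant $p-1$. This is a known fact [8], [9, Prop. 2.1], [10, Lemma 2.1].

The proof in [1] is the only published proof of that theorem known to us. We take the potential from the second approach and obtain a proof in which

1) the divergence between consecutive estimates and the vector three-point identity do not appear;
2) no strong convexity, duality theorem, or Hessian matrix is needed;
3) the smoothness estimate is derived in a few lines, by an implicit form of the differentiation in [9], [10].

Section II describes the algorithms, and Section III gives the proof. Section IV shows by two examples that the norm estimate and the learning-rate limit are both essential. Section V compares the proof with earlier ones.

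## II. ADAPTIVE FUZZY ALGORITHMS

A zero-order Sugeno model has output $G^T(x,\theta)\alpha$. Here $\theta$ contains the antecedent parameters, $\alpha\in\mathbb R^K$ contains the consequents, and $G$ lists the normalized firing strengths of the rules. The algorithms of [1] first compute $\theta_j$ by a constrained Gauss–Newton step [1, (21), (22)]. No property of that step is used below, so $G_j=G(x(j),\theta_j)$ may be any vector in $\mathbb R^K$.

Let $2\le p<\infty$ and $1/p+1/q=1$. Define

$$
f_i(w)=\frac{\operatorname{sign}(w_i)|w_i|^{q-1}}{\|w\|_q^{q-2}},\qquad
f_i^{-1}(z)=\frac{\operatorname{sign}(z_i)|z_i|^{p-1}}{\|z\|_p^{p-2}},
$$

with $f(0)=f^{-1}(0)=0$. Since $(p-1)(q-1)=1$, substitution gives

$$
w^Tf(w)=\|w\|_q^2=\|f(w)\|_p^2 \tag{1}
$$

and shows that the two maps are inverse to each other.

Write

$$
\hat y_j=G_j^T\alpha_{j-1},\qquad s_j=G_j^T\alpha^*
$$

for the *a priori* estimate and the undisturbed output. Starting from any $\alpha_{-1}$, the consequents are updated by [1, (23)]:

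$$
f(\alpha_j)=f(\alpha_{j-1})+m_jG_j,\qquad m_j=\mu_j\,\phi(y_j-\hat y_j). \tag{2}
$$

Here $\mu_j$ is the learning rate and $\phi$ is the error nonlinearity.

## III. DETERMINISTIC ANALYSIS

As in [1], output errors and parameter errors are measured by

$$
P_\phi(a,b)=\int_a^b[\phi(r)-\phi(a)]\,dr,
$$

$$
d_q(u,w)=\tfrac12\|u\|_q^2-\tfrac12\|w\|_q^2-(u-w)^Tf(w).
$$

The first is nonnegative for increasing $\phi$. For the second, (1) and Hölder's inequality give

$$
d_q(u,w)=\tfrac12\|f(w)\|_p^2-u^Tf(w)+\tfrac12\|u\|_q^2\ \ge 0. \tag{3}
$$

The update (2) moves $f(\alpha)$ along a straight line. By (3), it therefore suffices to understand the $p$-norm on a line.

*Lemma 1:* For $2\le p<\infty$ and $z,h\in\mathbb R^K$,

$$
\tfrac12\|z+h\|_p^2-\tfrac12\|z\|_p^2\le h^Tf^{-1}(z)+\tfrac{p-1}{2}\|h\|_p^2. \tag{4}
$$

*Proof:* If $z=ch$ for a scalar $c$, then $h^Tf^{-1}(z)=c\|h\|_p^2$, and (4) follows from $1\le p-1$.

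Otherwise, $\zeta=z+th$ is nonzero for all real $t$. Since $p\ge2$, the function $N(t)=\|\zeta\|_p$ is then twice continuously differentiable. Differentiate $N^p=\sum_i|\zeta_i|^p$ twice:

$$
N^{p-1}N'=\sum_i\operatorname{sign}(\zeta_i)|\zeta_i|^{p-1}h_i, \tag{5}
$$

$$
N^{p-2}\big[NN''+(p-1)(N')^2\big]=(p-1)\sum_i|\zeta_i|^{p-2}h_i^2\le(p-1)N^{p-2}\|h\|_p^2. \tag{6}
$$

The last step is Hölder's inequality with exponents $p/(p-2)$ and $p/2$. For $p=2$ it is an identity, with $|\zeta_i|^0=1$.

By (5), the function $N^2/2$ has slope $h^Tf^{-1}(z)$ at $t=0$. By (6) and $p-1\ge1$, its second derivative $NN''+(N')^2$ is at most $(p-1)\|h\|_p^2$. Taylor's theorem on $[0,1]$ gives (4). ∎

*Theorem 1 ([1, Th. 1]):* Let $2\le p<\infty$, and let $\phi$ be continuous and strictly increasing with $\phi(0)=0$. Run (2) for $j=0,\dots,k$. Whenever $y_j\ne\hat y_j$, assume

$$
0<\mu_j\le\frac{2P_\phi(y_j,\hat y_j)}{(p-1)\,\phi(y_j-\hat y_j)\,[\phi(y_j)-\phi(\hat y_j)]\,\|G_j\|_p^2}, \tag{7}
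$$

with no upper limit if $G_j=0$, and set

$$
\mu_j^a=\mu_j\,\frac{\phi(y_j-\hat y_j)}{\phi(y_j)-\phi(\hat y_j)}>0.
$$

If $y_j=\hat y_j$, let $\mu_j^a$ be any positive number. Then, for every $\alpha^*\in\mathbb R^K$,

$$
\sum_{j=0}^k\mu_j^aP_\phi(\hat y_j,s_j)\le\sum_{j=0}^k\mu_j^aP_\phi(y_j,s_j)+d_q(\alpha^*,\alpha_{-1}). \tag{8}
$$

*Proof:* Fix $j$ and omit it from $y,\hat y,s,m,\mu^a,G$. We have $m=\mu^a[\phi(y)-\phi(\hat y)]$. Hence, splitting the integral $P_\phi(y,s)$ at $\hat y$ gives

$$
\mu^a\big[P_\phi(y,s)-P_\phi(\hat y,s)\big]=m(\hat y-s)+\mu^aP_\phi(y,\hat y). \tag{9}
$$

Clearing the denominator in (7) and multiplying by $\mu^a/2$ gives

$$
\tfrac{p-1}{2}m^2\|G\|_p^2\le\mu^aP_\phi(y,\hat y), \tag{10}
$$

which also holds if $y=\hat y$ or $G=0$. Put $z=f(\alpha_{j-1})$. Using (3), then Lemma 1 with $h=mG$, and then (9) and (10), we obtain

$$
\begin{aligned}
d_q(\alpha^*,\alpha_j)-d_q(\alpha^*,\alpha_{j-1})
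&=\tfrac12\|z+mG\|_p^2-\tfrac12\|z\|_p^2-ms\\
&\le m(\hat y-s)+\tfrac{p-1}{2}m^2\|G\|_p^2\\
&\le\mu^a\big[P_\phi(y,s)-P_\phi(\hat y,s)\big].
\end{aligned} \tag{11}
$$

Sum over $j$ and use $d_q(\alpha^*,\alpha_k)\ge0$. ∎

We record three consequences.

1) Dividing (8) by its right-hand side, when that is nonzero, gives the ratio form [1, (29)]. The proof also allows $d_q(\alpha^*,\alpha_k)$ to be added to the left-hand side of (8).

2) Take $\phi(e)=e$, $\alpha_{-1}=0$, and $\mu_j=1/[(p-1)U^2]$, where $U>0$ bounds every $\|G_j\|_p$. Then (8) becomes the bound of [5]:
$$
\sum_{j=0}^k(\hat y_j-s_j)^2\le\sum_{j=0}^kv_j^2+(p-1)U^2\|\alpha^*\|_q^2.
$$

3) If the hypotheses hold for all $j$ and every $v_j$ is zero, the weighted errors $\mu_j^aP_\phi(\hat y_j,s_j)$ are summable and so tend to zero. They need not vanish after finitely many steps, contrary to the fourth inference drawn after the theorem in [1]. For instance, take $K=1$, $G_j=1$, $p=2$, $\phi(e)=e$, $\mu_j=1/2$, $\alpha^*=1$, and $\alpha_{-1}=0$. Then $s_j-\hat y_j=2^{-j}$.

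## IV. EXAMPLES

This section is not needed for the proof. Both examples use a single update ($k=0$) and the choice $\alpha^*=\alpha_0$, so that $d_q(\alpha^*,\alpha_0)=0$. Identity (9) and the first line of (11) hold for any positive learning rate. They show that the left-hand side of (8) minus its right-hand side equals

$$
\Delta=\tfrac12\|z+mG\|_p^2-\tfrac12\|z\|_p^2-m\hat y-\mu^aP_\phi(y,\hat y). \tag{12}
$$

### A. First Example

Given $z$, $G\ne0$, and $m\ne0$, choose

$$
\phi(e)=e,\qquad \alpha_{-1}=f^{-1}(z),\qquad \mu_0=\frac1{(p-1)\|G\|_p^2},\qquad y=\hat y+\frac m{\mu_0}.
$$

Then (7) and (10) hold with equality, and the assertion $\Delta\le0$ is exactly (4) with $h=mG$. Thus any proof of Theorem 1 also proves Lemma 1 in the direction of every admissible regressor.

### B. Second Example

Fix any admissible $p$ and $\phi$, and any $y\ne0$. Let two rules fire equally, so that $G=[1/2\ \ 1/2]^T$. Take $z=Rb$ with $b=[1\ \ {-1}]^T$ and $R>0$. This is the extremal configuration of [9] and [10, Remark 2.5]. We have $\hat y=0$, so for fixed $\mu_0$ neither $m$ nor $\mu^a$ depends on $R$.

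For $N(t)=\|b+tG\|_p$, we have $N'(0)=0$ and equality in (6) at $t=0$. Therefore

$$
\Delta=\tfrac{R^2}{2}\big[N(m/R)^2-N(0)^2\big]-\mu^aP_\phi(y,0)
\ \longrightarrow\ \tfrac{p-1}{2}m^2\|G\|_p^2-\mu^aP_\phi(y,0)
$$

as $R\to\infty$. If $\mu_0$ exceeds the limit in (7), this number is positive, and (8) fails for large $R$. Hence the factor $2$ in (7) cannot be increased for any admissible $p$ and $\phi$.

## V. SOME REMARKS

1) The proof in [1] uses a three-point identity for $d_q$, a quoted bound on $d_q(\alpha_{j-1},\alpha_j)$, and a three-point identity for $P_\phi$. Formula (3) makes the first unnecessary. Lemma 1 replaces the second and is proved in full. The third is retained as (9). The weights $\mu_j^a$ and the telescoping sum are also those of [1].

2) The closest earlier arguments are the potential method of [3], [7] and the proof of (4) in [10]. The latter differentiates the fractional power $(\sum_i|\zeta_i|^p)^{2/p}$ twice. It treats separately $p=2$, $z=0$, and a possible zero of the norm along the line. Lemma 1 is the same computation arranged implicitly, so only $p$th powers are differentiated and there is one elementary special case. The saving over a proof assembled from [7], [10], and (9) is thus smaller than the saving over [1]. No novelty is claimed for inequality (4) or for the potential.

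3) The fuzzy structure enters only through $G_j$. The proof therefore covers any rule for adapting the antecedents, and any model that is linear in the parameters updated by (2).

## VI. CONCLUSION

The filtering bound of Kumar, Stoll, and Stoll follows, under its original hypotheses, from the three-line estimate (11). Its only substantial input is a curvature bound for the squared $p$-norm along a line, which takes two differentiations and one application of Hölder's inequality. The theorem in turn implies that norm estimate along the regressors, and the constant in its learning-rate limit is best possible.
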